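\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\dF}{\delta_{\mathrm F}}
\newcommand{\dD}{\delta_{\mathrm D}}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}

\begin{document}
\title{Two Memory Thresholds for the Latency of Sequential Change Detection with Unknown Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quickest detection of a change in the mean of $1$-sub-Gaussian observations is studied for randomized detectors that have a clock, know the horizon $T$, and keep $\kappa\log_2(1/\eps)$ bits between observations. A detector has \emph{latency coefficient} $D$ if it catches each change of size $\Delta\in[\eps,1]$ within $\lceil D/\Delta^2\rceil$ steps, except with probability $\dD$. We take $\eps=T^{-a}$ with $0<a<1/2$, and small error levels that decay at most polynomially in $T$. With a known pre-change mean, the best $D$ is polynomially large in $T$ for $\kappa<1$, and equals its unlimited-memory value to first order for $\kappa>1$. With an unknown bounded pre-change mean and a long enough pre-change window, that value is attained for $\kappa>2$, and an intermediate phase appears. For $1<\kappa<2$ and $\log\log T\ll\log(1/\dD)\ll\log T$, the best coefficient is $\dD^{-2/(1+\kappa)+o(1)}$. The exponent thus jumps from $2/3$ to $0$ at $\kappa=2$. For the polynomially small $\dD$ used in piecewise stationary bandits, $(2+o(1))\log_2(1/\eps)$ bits are necessary and sufficient for a logarithmic coefficient.
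\end{abstract}

\section{Introduction}

In quickest change detection (QCD), an agent watches a data stream and must react soon after its distribution shifts, while rarely raising a false alarm; see \cite{survey} for an overview. Learning algorithms for piecewise stationary (PS) bandits attach such a detector to every arm and restart when one of them fires \cite{besson,dab}. Their analysis needs a bound on the delay that fails only with a very small probability $\dD$. Huang and Veeravalli named this bound the \emph{latency} \cite{hv24}. They showed in \cite{hv25} (see also \cite{hv25b}) that generalized likelihood ratio (GLR) and generalized Shiryaev--Roberts tests have latency logarithmic in the horizon and in the inverse error levels, even if both means are unknown.

These two tests, as defined, use the whole past. The experiments in \cite{hv25} therefore truncate the first to about $700$ candidate change-points and omit the second. Geometric windows \cite{lai95}, functional pruning \cite{focus} and dynamic grids \cite{moen} reduce the number of candidates. The last two store about $\log T$ numbers, or $\log^2T$ bits with words of logarithmic length. This leaves open how much memory the guarantee of \cite{hv25} itself requires, and which part of it fails when memory is short.

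We answer both questions for detectors that must handle all gaps $\Delta\in[\eps,1]$ at once, where $\eps$ is polynomially small in $T$. The detectors know $T$ and are not charged for a clock. Section~\ref{sec:form} gives the full assumptions.
\begin{itemize}
\item If the pre-change mean is known, then $(1+o(1))\log_2(1/\eps)$ bits give the optimal worst-case latency coefficient, including its leading constant. That many bits are needed even for the single known gap $\eps$.
\item If the pre-change mean is unknown and bounded, and $\dD$ is polynomially small, the required number of bits doubles.
\item Between these two budgets, the latency becomes a power of $1/\dD$. With $\kappa\log_2(1/\eps)$ bits the optimal power is exactly $2/(1+\kappa)$, provided that $\log\log T\ll\log(1/\dD)\ll\log T$.
\end{itemize}
The third statement is the main result. The test that attains it repeatedly erases and relearns what it knows about the pre-change mean, and protects itself with short fingerprints in the meantime.

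Finite-memory testing with a clock goes back to Cover \cite{cover}; see \cite{bos} for a survey of finite-memory inference. The closest lower bounds concern the \emph{coin problem} of testing the sign of a small bias from $n$ tosses. Braverman, Garg and Woodruff \cite{bgw} showed that bias $n^{-1/2}$ requires polynomially many states. Braverman, Garg and Zamir \cite{bgz} showed that this requirement begins at bias $n^{-1/3}$. Our Lemma~\ref{lem:cubic} is a form of their cubic barrier, which we use as a tool. We prove it by an energy argument in the spirit of \cite{overhang,fpr}. The coin problem has no unknown baseline to remember, and the second threshold and the intermediate phase both come from that baseline. Our scale-by-scale accounting for it resembles augmented indexing with small error \cite{jw} and dimension bounds for porous sets. The constructions borrow geometric grids from \cite{lai95,moen}, low-precision multiscale storage from \cite{cs}, and seed reduction from \cite{newman}.

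Section~\ref{sec:form} sets up the problem. Section~\ref{sec:post} treats a known pre-change mean and Section~\ref{sec:both} an unknown one. Section~\ref{sec:concl} concludes, and the longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}

The observations $X_1,\dots,X_T$ are independent, with law $f_0$ before a change-point $\nu$ and law $f_1$ from $\nu$ on. Both laws are sub-Gaussian with a known variance proxy, which we scale to $1$. Their means are $\mu_0$ and $\mu_1$, and the gap $\Delta=|\mu_1-\mu_0|$ lies in $[\eps,1]$. There is a pre-change window of length $m$, so that $\nu>m$. We write $\Pr_\nu$ for the law with a change at $\nu$, and $\Pr_\infty$ for the law with no change. In Section~\ref{sec:post} the admissible laws are those with $\mu_0=0$. In Section~\ref{sec:both} they are those with $|\mu_0|\le1$. Throughout, $\eps\le1/8$ and $\dF,\dD\le1/100$.

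A \emph{$W$-state detector} starts from a possibly random state $M_0\in\{1,\dots,W\}$, independent of the data, and updates
\[
M_t=\Phi_t(M_{t-1},X_t,U_t)\in\{1,\dots,W\}\cup\{\dagger\}.
\]
The $U_t$ are fresh uniform variables on $[0,1)$. The alarm state $\dagger$ is absorbing, and $\tau$ is its hitting time. The measurable maps $\Phi_t$ may depend on $t,T,m,\eps,\dF,\dD$. Any random choice that is needed later must be stored in the state.

We require $\Pr_\infty(\tau\le T)\le\dF$ for every admissible $f_0$. Such a detector has \emph{latency coefficient} $D\ge2$ if, for every admissible pair and $d=\lceil D/\Delta^2\rceil$,
\begin{equation}\label{eq:lat}
\Pr_\nu(\tau\ge\nu+d)\le\dD\qquad\text{for all }\nu\in\{m+1,\dots,T-d\}.
\end{equation}
That is, its latency in the sense of \cite{hv25} is at most $\lceil D/\Delta^2\rceil$ at every gap. It then also has every larger coefficient. Put
\[
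L=\log\frac{T}{\dF\dD},\qquad
D_0=2\Big(\sqrt{\log(T/\dF)}+\sqrt{\log(1/\dD)}\Big)^2\in[2L,4L].
\]
The following is the gap-uniform form of the requirement that \cite{hv25} places on detectors for PS bandits.

\begin{property}\label{prop:good}
The detector has latency coefficient $O(L)$.
\end{property}

Asymptotic statements refer to the following regime. Fix $0<a<1/2$, $2a<a'<1$ and $\gamma>0$, and let $T\to\infty$ with
\begin{equation}\label{eq:regime}
\eps=T^{-a},\qquad T^{a'}\le m\le T/2,\qquad \dF,\dD\ge T^{-\gamma}.
\end{equation}
Then $L=\Theta(\log T)$. The lower bound on $m$ is not needed in Section~\ref{sec:post}, where $m=0$ is allowed. For fixed $\kappa>0$, let $D^*(\kappa)$ be the infimum of the coefficients of detectors with at most $\eps^{-\kappa}$ states when $\mu_0=0$. Let $\tilde D^*(\kappa)$ be the same infimum when $\mu_0\in[-1,1]$ is unknown.

Both constructions use randomized rounding. If $X$ is $1$-sub-Gaussian and $U$ is an independent uniform variable, then $\lfloor rX+U\rfloor/r$ has the mean of $X$ and variance proxy $1+1/(4r^2)$. This follows from Hoeffding's lemma, applied conditionally on $X$.

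\section{Finite-Memory Detectors with Unknown Post-Change Distribution}\label{sec:post}

We first compress the GLR test to little more than one running sum. Fix an integer $r\ge9$ and put
\[
J=\lceil\log_2(\sqrt L/\eps)\rceil,\quad w=\lceil\sqrt L\rceil,\quad
v=1+\frac1{4r^2},\quad \beta=\log\frac{8Tr(J+1)}{\dF}.
\]
The test uses a number $\hat\mu$ satisfying
\begin{equation}\label{eq:muhat}
|\hat\mu-\mu_0|\le 2^{-J}/r.
\end{equation}
In this section $\hat\mu=0$. Let $S_t=\sum_{i\le t}\lfloor r(X_i-\hat\mu)+U_i\rfloor/r$. For each level $0\le j\le J$, divide the line into cells of length $w2^j$, with index $c_j(x)=\lfloor x/(w2^j)+1/2\rfloor$.

The \emph{candidates} at time $t$ are the pairs $(j,k)$ in which $k\ge0$ is a multiple of $4^j$ and $t-r4^j\le k<t$. There are at most $r$ per level. The \emph{offset} of a candidate is $o_{j,k}=c_j(S_t)-c_j(S_k)$. The \emph{compressed GLR test} stores $S_t\bmod w2^J$ and the vector of offsets. This can be done recursively, because the stored residue and the new increment determine $c_j(S_t)-c_j(S_{t-1})$. The test stops as soon as
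\begin{itemize}
\item[(A)] some candidate has $w2^j(|o_{j,k}|-2)\ge\sqrt{2v(t-k)\beta}$, or
\item[(B)] more than $s=\lceil L/\sqrt{\log L}\rceil$ offsets are nonzero.
\end{itemize}
Rule (A) is a quantized GLR rule. Rule (B) keeps the stored vector sparse. It rarely fires without a change, because a cell is much longer than a typical displacement.

\begin{theorem}[Known pre-change mean]\label{thm:known}
Assume \eqref{eq:regime}.
\begin{enumerate}
\item For each $\eta\in(0,1]$ there is an $r$ such that, for large $T$ and under \eqref{eq:muhat}, the compressed GLR test has $\eps^{-1}T^{o(1)}$ states and coefficient $(1+\eta)D_0$. This holds even at the error levels $\dF/2$ and $\dD/2$.
\item Every detector, with any amount of memory, has coefficient at least $(1-o(1))D_0$. Hence $D^*(\kappa)=(1+o(1))D_0$ for $\kappa>1$.
\item If $\kappa<1$, then $D^*(\kappa)\ge T^{c}$ for some $c>0$ and all large $T$.
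\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:known}. Part 3 uses only one known pair of laws. Adapting to all gaps therefore costs only $o(\log T)$ additional bits.

\section{Finite-Memory Detectors with Unknown Pre- and Post-Change Distributions}\label{sec:both}

The detector must now remember the baseline while it counts. The following heuristic, which is not used in the proofs, explains the exponent.

To see a gap $\eps$ within $D/\eps^2$ steps, the detector runs a counter with about $1/\eps$ states for about a $1/D$ fraction of the time. During those periods it has only $\kappa-1$ spare bits for each binary digit of $\mu_0$. The time allowed after a larger change reveals about $\frac12\log_2D$ digits of $\mu_1$ beyond the first altered one. These digits pass the available checks with probability about $D^{-(\kappa-1)/2}$. This suggests $\dD\approx D^{-1}D^{-(\kappa-1)/2}=D^{-(1+\kappa)/2}$.

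We begin with a non-asymptotic converse, proved in Appendix~\ref{app:conv}.

\begin{theorem}[Converse]\label{thm:conv}
Suppose that a $W$-state detector has coefficient $D$ and that $m+2\lceil D/\eps^2\rceil\le T$. Then
\begin{equation}\label{eq:conv}
W\ge\frac{1}{512\,D\eps^2\,(K+1)^{H}},\qquad
K=\big\lfloor2^{13}\dD D^{3/2}\log(1/\eps)\big\rfloor,\quad
H=\Big\lceil\frac{2\log(1/\eps)}{\log D}\Big\rceil.
\end{equation}
It suffices that the guarantees hold for laws on $\{-1,1\}$ with means in $[0,1/2]$.
\end{theorem}

We next construct the \emph{probe-and-fingerprint test}. It has integer parameters $b\ge17$ and $1\le p\le b/8$. Put
\[
B=16b,\quad q=64p,\quad n=\Big\lceil\frac{\log(1/\eps)}{\log b}\Big\rceil,\quad
A=\Big\lceil\sqrt{3\log\big(4T^2/(\dF\dD)\big)}\Big\rceil,
\]
and let $g$ be the least positive integer with $(b^2p)^g\ge8n/\dD$. For $j\ge0$, define a length, a unit and a modulus by
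\[
N_j=64A^2b^{2j},\qquad u_j=8A^2b^j,\qquad Q_j=Bq\,u_j.
\]
The test uses a \emph{seed} $(\phi,\phi_1,\dots,\phi_n)$ of integers with $0\le\phi<N_{n+3g}$ and $0\le\phi_j<2N_j$. It draws the seed uniformly from a short fixed list, constructed in Appendix~\ref{app:ach}, and stores its index. Write $\|x\|_q$ for the distance from $x$ to $q\mathbb Z$.

\emph{Schedule.} For $0\le j\le n$, a level-$j$ \emph{probe} is a run of $N_j$ consecutive steps $t$ with $(t-1+\phi)\bmod N_{j+g}<N_j$. The \emph{depth} $h_t$ is the highest level that is being probed at step $t$, or $0$ if there is none. Level $j$ is \emph{suspended} at step $t$ if $h_t\ge j+3g$.

\emph{Counter.} Let $Y_t=\lfloor X_t+U_t\rfloor$, $C_0=0$ and $C_t=(C_{t-1}+Y_t)\bmod Q_{h_t}$. If the depth is at least $j$ throughout $(k,k+N_j]$, the level-$j$ \emph{reading} of that interval is
\[
\lfloor C_{k+N_j}/u_j\rfloor-\lfloor C_k/u_j\rfloor.
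\]

\emph{Probes.} Level $j$ computes, modulo $B$, the reading of each complete probe during which it is never suspended. If it has no \emph{reference}, it stores the reading as its reference. Otherwise it raises an alarm if the two differ by more than $4$ in $\|\cdot\|_B$. Suspension erases the reference and any unfinished probe reading.

\emph{Fingerprints.} For $1\le j\le n$, cut time into \emph{frames} $(k,k+2N_j]$ with $k\equiv\phi_j\pmod{2N_j}$. If the depth is at least $j$ throughout a complete frame, compute modulo $q$ the difference between the level-$j$ readings of its two halves. Raise an alarm if this difference exceeds $4$ in $\|\cdot\|_q$. Fingerprints continue during suspension.

\begin{theorem}[Probe-and-fingerprint test]\label{thm:ach}
Let $1<\kappa<2$ and $2/(1+\kappa)<\alpha\le1$. There are $b$, $p$ and $C$, depending only on $\kappa$ and $\alpha$, for which the following holds. If $D=CL^2\dD^{-\alpha}$ and $D/\eps^2\le m\le T$, then the test has latency coefficient $D$ and at most $C\eps^{-\kappa}(L/\dD)^8$ states. No bound on $\mu_0$ is needed.
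\end{theorem}

The proof is in Appendix~\ref{app:ach}. Combining the three theorems gives the main result.

\begin{theorem}[Unknown pre-change mean]\label{thm:main}
Assume \eqref{eq:regime}.
\begin{enumerate}
\item If $\kappa<1$, then $\tilde D^*(\kappa)\ge T^c$ for some $c>0$ and all large $T$.
\item If $1<\kappa<2$, $\log(1/\dD)/\log\log T\to\infty$ and $\log(1/\dD)/\log T\to0$, then
\[
\tilde D^*(\kappa)=\dD^{-2/(1+\kappa)+o(1)}.
\]
\item If $\kappa>2$, then $\tilde D^*(\kappa)=(1+o(1))D_0$. For each fixed $\eta>0$, coefficient $(1+\eta)D_0$ is attained with $\eps^{-2}T^{o(1)}$ states.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 and the lower bound in part 3 follow from Theorem~\ref{thm:known}, since $\tilde D^*\ge D^*$.

In part 2 we have $(L/\dD)^8=\eps^{-o(1)}$ and $L=\dD^{-o(1)}$. Apply Theorem~\ref{thm:ach} with any $\kappa'\in(1,\kappa)$ and $\alpha\in(2/(1+\kappa'),1]$. Its condition on $m$ holds for large $T$ because $a'>2a$. This gives $\tilde D^*(\kappa)\le\dD^{-\alpha+o(1)}$, and $\alpha$ can be arbitrarily close to $2/(1+\kappa)$.

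Conversely, fix $\alpha\in(2/3,2/(1+\kappa))$, and suppose that $D=\dD^{-\alpha}$ is attained along a sequence of horizons. Since $D=T^{o(1)}$, Theorem~\ref{thm:conv} applies, with
\[
\log(K+1)=\Big(\frac{3\alpha}2-1+o(1)\Big)\log\frac1{\dD},\qquad
H=\frac{(2+o(1))\log(1/\eps)}{\alpha\log(1/\dD)}.
\]
Thus $(K+1)^H=\eps^{-(3-2/\alpha)+o(1)}$, and \eqref{eq:conv} gives $\kappa\ge2/\alpha-1$. This contradicts the choice of $\alpha$.

For the upper bound in part 3, we may assume $\eta\le1$. Take $r$ from Theorem~\ref{thm:known}, and put $\zeta=2^{-J}/r$ and $m_0=\lceil10\zeta^{-2}\log(8T/(\dF\dD))\rceil$. Then $m_0=\eps^{-2}T^{o(1)}\le m$ for large $T$. Accumulate $\lfloor X_t+U_t\rfloor$ for $m_0$ steps, and raise an alarm if the sum leaves $[-2m_0,2m_0]$. This takes $4m_0+1$ states.

Except with probability $2m_0e^{-m_0\zeta^2/10}\le\dF\dD/4$, every partial sum is within $m_0\zeta/2$ of its mean. In that case there is no alarm, and rounding the average to the nearest multiple of $\zeta$ gives a number $\hat\mu$ satisfying \eqref{eq:muhat}. Keep only $\hat\mu$, which has $O(1/\zeta)=\eps^{-1}T^{o(1)}$ possible values, and run the compressed GLR test on the remaining observations. Part 1 of Theorem~\ref{thm:known} finishes the proof.
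\end{proof}

The regret analyses in \cite{besson,dab} use polynomially small error levels. The next corollary covers that case.

\begin{corollary}\label{cor:bandit}
Assume \eqref{eq:regime} and $\dD=o((\log T)^{-5/2})$. The least memory compatible with Property~\ref{prop:good} is $(2+o(1))\log_2(1/\eps)$ bits. If moreover $\dD\le T^{-\gamma'}$ for some fixed $\gamma'>0$, then for each $\kappa<2$ we have $\tilde D^*(\kappa)\ge T^c$ for some $c>0$ and all large $T$.
\end{corollary}

\begin{proof}
Sufficiency is part 3 of Theorem~\ref{thm:main}. If $D=O(\log T)$, then $K=0$ for large $T$, and \eqref{eq:conv} gives $W=\Omega(\eps^{-2}/\log T)$. For the last claim, take $D=T^c$ with $0<c<\min\{2\gamma'/3,\,1-2a,\,a(2-\kappa)\}$. Theorem~\ref{thm:conv} again applies with $K=0$, and it gives $W>\eps^{-\kappa}$ for large $T$.
\end{proof}

\section{Conclusions}\label{sec:concl}

In the regime \eqref{eq:regime}, neither unknown mean affects the optimal latency coefficient to first order when memory is unlimited. With finite memory they play different roles. An unknown post-change mean costs only a lower-order number of bits. An unknown pre-change mean doubles the number of bits that Property~\ref{prop:good} requires at the error levels used in PS bandits.

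We have not determined the behavior at exactly $\kappa=1$ or $\kappa=2$. For $\kappa<1$, and for $\kappa<2$ with polynomially small $\dD$, we showed that the coefficient is polynomially large but did not find its exponent. Our tests use the horizon, unlike those of \cite{hv25}, and storing their clock would add $\lceil\log_2T\rceil$ bits. The lower bounds also hold for detectors that lack these resources.

\begin{thebibliography}{99}
\bibitem{survey} L. Xie, S. Zou, Y. Xie, and V. V. Veeravalli, ``Sequential (quickest) change detection: Classical results and new directions,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2021.
\bibitem{besson} L. Besson, E. Kaufmann, O.-A. Maillard, and J. Seznec, ``Efficient change-point detection for tackling piecewise-stationary bandits,'' \emph{J. Mach. Learn. Res.}, 2022.
\bibitem{dab} Y.-H. Huang, A. Gerogiannis, S. Bose, and V. V. Veeravalli, ``Detection augmented bandit procedures for piecewise stationary MABs: A modular approach,'' arXiv:2501.01291.
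\bibitem{hv24} Y.-H. Huang and V. V. Veeravalli, ``High probability latency sequential change detection over an unknown finite horizon,'' arXiv:2408.05817.
\bibitem{hv25} Y.-H. Huang and V. V. Veeravalli, ``Sequential change detection for learning in piecewise stationary bandit environments,'' \emph{ISIT}, 2025, arXiv:2501.10974.
\bibitem{hv25b} Y.-H. Huang and V. V. Veeravalli, ``Finite-horizon quickest change detection balancing latency with false alarm probability,'' arXiv:2511.12803.
\bibitem{lai95} T. L. Lai, ``Sequential changepoint detection in quality control and dynamical systems,'' \emph{J. Roy. Statist. Soc. B}, 1995.
\bibitem{focus} G. Romano, I. A. Eckley, P. Fearnhead, and G. Rigaill, ``Fast online changepoint detection via functional pruning CUSUM statistics,'' \emph{J. Mach. Learn. Res.}, 2023.
\bibitem{moen} P. A. J. Moen, ``A grid-based methodology for fast online changepoint detection,'' arXiv:2504.09573.
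\bibitem{cover} T. M. Cover, ``Hypothesis testing with finite statistics,'' \emph{Ann. Math. Statist.}, 1969.
\bibitem{bos} T. Berg, O. Ordentlich, and O. Shayevitz, ``Statistical inference with limited memory: A survey,'' arXiv:2312.15225.
\bibitem{bgw} M. Braverman, S. Garg, and D. P. Woodruff, ``The coin problem with applications to data streams,'' \emph{FOCS}, 2020.
\bibitem{bgz} M. Braverman, S. Garg, and O. Zamir, ``Tight space complexity of the coin problem,'' \emph{FOCS}, 2021.
\bibitem{overhang} M. Paterson, Y. Peres, M. Thorup, P. Winkler, and U. Zwick, ``Maximum overhang,'' \emph{Amer. Math. Monthly}, 2009.
\bibitem{fpr} L. Florescu, Y. Peres, and M. Z. R\'acz, ``Optimal control for diffusions on graphs,'' \emph{SIAM J. Discrete Math.}, 2018.
\bibitem{jw} T. S. Jayram and D. P. Woodruff, ``Optimal bounds for Johnson--Lindenstrauss transforms and streaming problems with subconstant error,'' \emph{ACM Trans. Algorithms}, 2013.
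\bibitem{cs} E. Cohen and M. J. Strauss, ``Maintaining time-decaying stream aggregates,'' \emph{J. Algorithms}, 2006.
\bibitem{newman} I. Newman, ``Private vs. common random bits in communication complexity,'' \emph{Inform. Process. Lett.}, 1991.
\bibitem{lai98} T. L. Lai, ``Information bounds and quick detection of parameter changes in stochastic systems,'' \emph{IEEE Trans. Inf. Theory}, 1998.
\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{thm:known}}\label{app:known}

We first bound the memory, false alarm probability and latency of the compressed GLR test, and then prove the two lower bounds. Implied constants may depend on $r$ and on the constants in \eqref{eq:regime}.

\subsection{The compressed GLR test}

For every candidate, the definition of the cells and \eqref{eq:muhat} give
\begin{equation}\label{eq:quant}
|w2^jo_{j,k}-(S_t-S_k)|<w2^j,\qquad (t-k)|\hat\mu-\mu_0|\le2^j.
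\end{equation}

\emph{Memory.} The residue takes $rw2^J=\eps^{-1}T^{o(1)}$ values. Before an alarm, rule (A) gives $|o_{j,k}|\le2+\sqrt{2vr\beta}/w=O(1)$. The offset vector has $O(L)$ entries, and at most $s=o(L)$ of them are nonzero. It therefore takes $e^{o(L)}=T^{o(1)}$ values.

\emph{False alarms.} If (A) fires without a change, then \eqref{eq:quant} shows that $S_t-S_k$ is at least $\sqrt{2v(t-k)\beta}$ from its mean. The total probability of this is at most $2Tr(J+1)e^{-\beta}=\dF/4$.

For (B), fix $t$. Call level $j$ \emph{ambiguous} if $S_t$ is within $L^{-1/4}w2^j$ of a level-$j$ cell boundary. These boundaries form the set $w2^j(\mathbb Z+\frac12)$. For $j'>j$, the level-$j'$ boundaries lie in $w2^j\mathbb Z$, so the two sets are at least $w2^{j-1}$ apart. If both levels are ambiguous, then $2^{j-1}\le2L^{-1/4}2^{j'}$, and hence $j'-j\ge\frac14\log_2L-2$. There are thus $O(L/\log L)$ ambiguous levels, and for large $T$ they hold at most $s/2$ candidates.

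Put $\xi_{j,k}=2^{-j}(S_t-S_k-\E_\infty[S_t-S_k])$. At an unambiguous level, a nonzero offset forces $|\xi_{j,k}|\ge L^{-1/4}w-1\ge L^{1/4}/2$. Hence, if (B) fires, there are $s'=\lceil s/2\rceil$ candidates and a choice of signs with $\sum\pm\xi_{j,k}\ge s'L^{1/4}/2$.

For fixed candidates and signs, this sum is a linear form in the independent centered increments. Two candidates of levels $j,j'$ share at most $r4^{\min(j,j')}$ increments. The squared norm of the coefficient vector is therefore at most
\[
\sum_{(j,k)}\sum_{(j',k')}r2^{-|j-j'|}\le3r^2s'.
\]
By the union bound, (B) fires with probability at most
\[
T\big(2r(J+1)\big)^{s'}\exp\Big(-\frac{s'\sqrt L}{24vr^2}\Big).
\]
Since $s'\sqrt L/L\to\infty$, this is at most $\dF/4$ for large $T$.

\emph{Latency.} Let $D=(1+\eta)D_0$ and $d=\lceil D/\Delta^2\rceil$. For large $T$ we have $r<d\le9L/\eps^2\le r4^J$. The least $j$ with $r4^j\ge d$ thus satisfies $j\le J$ and $4^j<4d/r$. Let $t=\nu+d-1$, and let $k$ be the least multiple of $4^j$ with $k\ge\nu-1$. Then $(j,k)$ is a candidate, all its observations follow the change, and $d(1-4/r)\le t-k\le d$.

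With probability at least $1-\dD/2$,
\[
|S_t-S_k|\ge d\Delta(1-4/r)-2^j-\sqrt{2vd\log(2/\dD)}.
\]
If the test has not stopped by time $t$, then $|S_t-S_k|<\sqrt{2vd\beta}+3w2^j$ by \eqref{eq:quant}. After division by $\sqrt d$, the two inequalities are incompatible whenever
\[
(1-4/r)\sqrt D\ \ge\ \sqrt{2v}\Big(\sqrt\beta+\sqrt{\log(2/\dD)}\Big)+\frac{8w}{\sqrt r}.
\]
The right side is at most $(\sqrt v+8/\sqrt r+o(1))\sqrt{D_0}$. Choosing $r$ large in terms of $\eta$ proves part 1.

\subsection{Unlimited memory}

We use the window argument of \cite{lai98,hv24}. Take $f_0=\mathcal N(0,1)$, $f_1=\mathcal N(1,1)$ and $d=\lceil D\rceil$. We may assume $D\le D_0$. For large $T$, there are at least $T/(3d)$ disjoint windows $[\nu,\nu+d)$ with $m<\nu\le T-d$. One of them satisfies $\Pr_\infty(\nu\le\tau<\nu+d)\le3d\dF/T$.

The event $\{\tau\ge\nu\}$ depends only on the past and has probability at least $1/2$. Conditionally on it, the detector is a randomized test of $f_0$ against $f_1$ from $d$ observations, with errors at most $6d\dF/T$ and $2\dD$. The Neyman--Pearson lemma gives
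\[
\sqrt d\ge z(6d\dF/T)+z(2\dD),
\]
where $z$ is the upper normal quantile. Since $z(x)=\sqrt{2\log(1/x)}-O(1)$ for $x\le1/2$, part 2 follows.

\subsection{The cubic barrier}

Let $P_\mu$ be the law on $\{-1,1\}$ with mean $\mu$. It is $1$-sub-Gaussian. For $\mu,\mu'\in[0,1/2]$,
\begin{equation}\label{eq:coin}
\Big|\log\frac{P_{\mu'}(x)}{P_\mu(x)}\Big|\le2|\mu-\mu'|,\qquad
\mathrm{KL}(P_\mu\|P_{\mu'})\le\frac{(\mu-\mu')^2}{1-\mu'^2}\le\frac43(\mu-\mu')^2.
\end{equation}
In a finite-state machine, call a pair (time, state) \emph{active} if the transition out of it depends on the observation.

\begin{lemma}\label{lem:cubic}
Let $0\le\mu\le1/2-\eps$. Suppose that a randomized, time-varying, finite-state machine tests $P_\mu$ against $P_{\mu+\eps}$ in finitely many steps, with the same initial law under both hypotheses. If its two error probabilities sum to at most $1/2$, then it has $N\ge1/(64\eps^3)$ active pairs.
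\end{lemma}

\begin{proof}
Put $\lambda=2\eps$. Consider a finite family of states with probabilities $(p_s,q_s)$ under the two hypotheses. By \eqref{eq:coin} these vanish together, and we discard null states. Let $\ell_s=\log(q_s/p_s)$ and
\[
Z(y)=\sum_s\min\{e^{y/2}p_s,e^{-y/2}q_s\}=\sum_s\sqrt{p_sq_s}\,e^{-|y-\ell_s|/2},\qquad \psi=-\log Z.
\]
We have $|Z'|\le Z/2$, and $Z''\le Z/4$ in the sense of distributions. Hence $\psi$ is $\frac12$-Lipschitz and $\psi(y)+y^2/8$ is convex. Initially $\psi(y)=|y|/2$. At the end, $Z(0)$ is at most the sum of the errors, so $\psi(0)\ge\log2$.

Realize each step as follows. First split the active states according to the observation, one state at a time. Then apply a Markov kernel that does not depend on the hypothesis. The kernel cannot increase $\psi$, because the minimum is superadditive. Splitting $s$ preserves its two total masses, and the resulting log-likelihood ratios are within $\lambda$ of $\ell_s$. It therefore changes $\psi$ only on $[\ell_s-\lambda,\ell_s+\lambda]$.

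Let $V_k$ be the pointwise maximum of all functions $\psi$ seen up to and including the $k$th split, with $V_0(y)=|y|/2$. Each $V_k$ is $\frac12$-Lipschitz and satisfies $V_k''\ge-\frac14$. The increment $x_k=V_k-V_{k-1}$ is nonnegative and vanishes outside some interval $[\ell-\lambda,\ell+\lambda]$. Put $a_k=\int x_k$ and $E_k=\int((V_k')^2-\frac14)$. Then
\[
E_k-E_{k-1}=2\int V_k'x_k'-\int(x_k')^2
\overset{(a)}{\le}\frac{a_k}2-\int(x_k')^2
\overset{(b)}{\le}\frac{a_k}2-\frac{a_k^2}{\lambda^3}.
\]
Step $(a)$ is integration by parts, using $V_k''\ge-\frac14$. Step $(b)$ is the Cauchy--Schwarz inequality applied to $a_k=-\int(y-\ell)x_k'(y)\,dy$.

Let $h=V_N-V_0$ and $\mathcal A=\int h=\sum_ka_k$. We have $E_0=0$ and $E_N=\int(h')^2-2h(0)\ge-2h(0)$. Since $h$ is nonnegative and $1$-Lipschitz, $\mathcal A\ge h(0)^2\ge(\log2)^2$. Summing over $k$ gives
\[
\frac{\mathcal A^2}{N\lambda^3}\le\sum_k\frac{a_k^2}{\lambda^3}\le\frac{\mathcal A}2+2\sqrt{\mathcal A}.
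\]
Therefore $N\lambda^3\ge\mathcal A/(\frac12+2/\sqrt{\mathcal A})\ge1/8$.
\end{proof}

To prove part 3, let $d=\lceil D/\eps^2\rceil\le2D/\eps^2$. If $m+2d>T$, then $D\ge\eps^2T/8=T^{1-2a}/8$. Otherwise, start from the law of $M_m$ under $P_0$, run the detector for $d$ steps, and decide for $P_\eps$ if it is in $\dagger$. The two errors are at most $\dF$ and $\dD$. Lemma~\ref{lem:cubic} gives $Wd\ge1/(64\eps^3)$, so $D\ge\eps^{-(1-\kappa)}/128$. In either case $D$ is polynomially large in $T$. \qed

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

We show that a typical state can serve only a few baselines. Some baseline is then left with few states, and we apply Lemma~\ref{lem:cubic} to it.

Let $d=\lceil D/\eps^2\rceil\le2D/\eps^2$. Consider pairs $(t,s)$ with $m\le t<m+d$ and $s\ne\dagger$. Let $\pi_{t,s}(\mu,k)$ be the probability of an alarm within $k$ steps when the detector starts from $M_t=s$ and receives samples from $P_\mu$. Define the set of \emph{compatible} means
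\[
\mathcal C_{t,s}=\{\mu\in[0,1/2]:\pi_{t,s}(\mu,T-t)\le1/4\},\qquad \mathcal C_{t,\dagger}=\emptyset.
\]
Write $\Pr^\mu$ for the no-change law with $f_0=P_\mu$.

\subsection{Compatible sets are usually sparse}

Put $\theta=1/(5\sqrt D)$ and $\Delta_i=\eps(1+\theta)^i$ for $i\ge0$. Given $\mu\in[0,1/2]$, cover $\{\mu'\in[0,1/2]:|\mu'-\mu|\ge\eps\}$ by the closed intervals between $\mu\pm\Delta_i$ and $\mu\pm\Delta_{i+1}$, intersected with $[0,1/2]$. Call the nonempty ones the \emph{intervals of $\mu$}. Since $\log(1+\theta)\ge1/(6\sqrt D)$, there are at most $12\sqrt D\log(1/\eps)$ of them.

For such an interval $I$, let $\mu_I$ be its endpoint nearest to $\mu$. Put $\Delta_I=|\mu_I-\mu|$ and $d_I=\lceil D/\Delta_I^2\rceil\le d$. The length of $I$ is at most $\theta\Delta_I$. By \eqref{eq:coin} and Pinsker's inequality, for every $\mu'\in I$,
\[
\mathrm{TV}\big(P_{\mu'}^{\otimes d_I},P_{\mu_I}^{\otimes d_I}\big)\le\sqrt{\tfrac43D\theta^2}<\tfrac14.
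\]
So if $I$ meets $\mathcal C_{t,s}$, then $\pi_{t,s}(\mu_I,d_I)\le1/2$. Now apply \eqref{eq:lat} to a change from $P_\mu$ to $P_{\mu_I}$ at $\nu=t+1$, which is allowed since $m+2d\le T$. It gives
\[
\Pr^\mu(I\cap\mathcal C_{t,M_t}\ne\emptyset)\le2\dD.
\]
Let $F_t(\mu,s)$ be the number of intervals of $\mu$ that meet $\mathcal C_{t,s}$. By Markov's inequality,
\begin{equation}\label{eq:stray}
\Pr^\mu\big(F_t(\mu,M_t)>K\big)\le\frac{24\dD\sqrt D\log(1/\eps)}{K+1}\le\frac1{256D}.
\end{equation}

\subsection{Each state has few owners}

Let $\mathcal G=\eps\mathbb Z\cap[0,1/4]$, so that $|\mathcal G|\ge1/(4\eps)$. Say that $\mu\in\mathcal G$ \emph{owns} $(t,s)$ if $\mu\in\mathcal C_{t,s}$ and $F_t(\mu,s)\le K$.

Fix $(t,s)$. Let $G$ be a nonempty set of its owners, of diameter at most $\ell$, and pick $\mu\in G$. The other points of $G$ are compatible, and their distances from $\mu$ lie in $[\eps,\ell]$. They are therefore covered by at most $K$ intervals of $\mu$, each of length at most $\theta\ell$. Counting $\{\mu\}$ as well, $G$ splits into at most $K+1$ sets of diameter at most $\theta\ell$.

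Start from the set of all owners and apply this splitting $H$ times. Since $\theta^H\le D^{-H/2}\le\eps$, the final sets have diameter less than $\eps$ and are singletons. Thus $(t,s)$ has at most $(K+1)^H$ owners. By averaging, some $\mu\in\mathcal G$ owns at most
\begin{equation}\label{eq:owned}
4\eps Wd\,(K+1)^H
\end{equation}
pairs. We fix this $\mu$.

\subsection{A test that is active only at owned pairs}

Call $(t,s)$ \emph{stray} if $\mu\in\mathcal C_{t,s}$ but $F_t(\mu,s)>K$. Machine $\mathsf A$ starts from the $\Pr^\mu$-law of $M_m$ and follows the detector for $d$ steps, with two modifications. If $\mu\notin\mathcal C_{t,s}$, it jumps to $\dagger$. At a stray pair it jumps to $\dagger$ with probability $32\eps^2\le1/2$, and otherwise proceeds normally. It decides for $P_{\mu+\eps}$ exactly when it ends in $\dagger$.

Under $\Pr^\mu$, the process $\Pr^\mu(\tau\le T\mid M_0,\dots,M_t)$ is a nonnegative martingale with mean at most $\dF$. It exceeds $1/4$ at $\dagger$ and at every state with which $\mu$ is incompatible. By Ville's inequality and \eqref{eq:stray}, the error of $\mathsf A$ under $P_\mu$ is at most
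\[
4\dF+\frac{32\eps^2d}{256D}\le4\dF+\frac14.
\]
Under $P_{\mu+\eps}$ its error is at most $\dD$. This follows from \eqref{eq:lat} with $\nu=m+1$, since extra jumps to $\dagger$ can only help.

Machine $\mathsf B$ is the same, except that at stray pairs it replaces the observation by a simulated draw from $P_\mu$. It is active only at pairs owned by $\mu$. Under $P_\mu$, the two machines have the same law. Under $P_{\mu+\eps}$, the expected number of stray visits of $\mathsf A$ is at most $1/(32\eps^2)$, because each visit ends the run with probability at least $32\eps^2$. By the chain rule and \eqref{eq:coin}, the state paths satisfy
\[
\mathrm{KL}(\mathsf A\|\mathsf B)\le\frac{4\eps^2}{3}\cdot\frac1{32\eps^2}=\frac1{24}.
\]
Their total variation distance is therefore less than $0.15$.

The two errors of $\mathsf B$ sum to at most $4\dF+\frac14+\dD+0.15<\frac12$. By Lemma~\ref{lem:cubic}, the quantity in \eqref{eq:owned} is at least $1/(64\eps^3)$. Substituting $d\le2D/\eps^2$ gives \eqref{eq:conv}. \qed

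\section{Proof of Theorem \ref{thm:ach}}\label{app:ach}

Take $p=\lfloor b^{\kappa-1}/1105\rfloor$. Since $\alpha(1+\kappa)>2$, we can fix $b\ge17$ so large that
\[
1\le p\le b/8,\qquad (B+1)(q+1)\le1105\,bp\le b^\kappa,\qquad b^2\le(b^2p)^\alpha.
\]
The minimality of $g$ then gives
\begin{equation}\label{eq:g}
b^{2g}\le b^2(8n/\dD)^\alpha.
\end{equation}
Also $A^2=O(L)$, and $n=O(L)$ because $\eps^{-2}\le T$. Implied constants depend only on $\kappa$ and $\alpha$.

\subsection{Readings and false alarms}

Let $S_t=\sum_{i\le t}Y_i$. Let $\mathcal E$ be the event that $S_t-S_k$ is within $A\sqrt{t-k}$ of its mean for all $0\le k<t\le T$. The $Y_i$ have variance proxy $5/4$. Hence, with or without a change,
\[
\Pr(\mathcal E^c)\le2T^2e^{-2A^2/5}\le\dF\dD/2.
\]
Each $Q_j$ divides $Q_{j+1}$. If the depth is at least $j$ on $(k,t]$, it follows that $C_t-C_k\equiv S_t-S_k\pmod{Q_j}$. Since $u_j=A\sqrt{N_j}$, on $\mathcal E$ every level-$j$ reading is congruent modulo $Bq$ to
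\begin{equation}\label{eq:read}
\E[S_{k+N_j}-S_k]/u_j+\xi\qquad\text{for some }|\xi|<2.
\end{equation}
Without a change, two readings of one level therefore differ by less than $4$, in both $\|\cdot\|_B$ and $\|\cdot\|_q$. So there is no false alarm on $\mathcal E$, for any seed.

\subsection{Seeds that guarantee detection}

Let $l\le n$ be the least nonnegative integer with $b^l\Delta\ge1$. Then $1\le b^l\Delta<b$. Put $d_0=2N_{l+g}$. By \eqref{eq:g}, for $C$ large enough,
\[
d_0\le128A^2b^{2g+2}/\Delta^2\le D/\Delta^2\le m.
\]
For every $\nu$ in \eqref{eq:lat}, the window $I=\{\nu-d_0,\dots,\nu+d_0-1\}$ thus lies in $\{1,\dots,T\}$. It suffices to obtain an alarm by the end of $I$.

Let $\tilde\Delta=\lceil T\Delta\rceil/T$. Let $x_j\in\{0,\dots,2N_j-1\}$ be the number of steps before $\nu$ in the level-$j$ frame that contains $\nu$, and put $y_j=\min\{x_j,2N_j-x_j\}$. Call a seed \emph{bad} for $(\nu,l,\tilde\Delta)$ if
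\begin{itemize}
\item[(i)] $\lfloor(t-1+\phi)/N_{l+3g}\rfloor$ is not constant over $t\in I$, or
\item[(ii)] $h_\nu\ge l+3g$, and $\|y_j\tilde\Delta/u_j\|_q<9$ for all $j=l+1,\dots,l+g$.
\end{itemize}
Suppose that $\mathcal E$ holds and that the seed is not bad. Probes of level at least $l+3g$ are unions of the blocks on which the index in (i) is constant. Hence level $l$ is suspended either nowhere in $I$ or everywhere in $I$.

\emph{Case 1: nowhere.} Each half of $I$ contains a complete level-$l$ probe. After the first half, level $l$ holds a pre-change reference, and it keeps that reference throughout $I$. By \eqref{eq:read}, a post-change reading differs from the reference, modulo $B$ and up to an error less than $4$, by a term of magnitude
\[
N_l\Delta/u_l=8b^l\Delta\in[8,B/2).
\]
The test therefore raises an alarm.

\emph{Case 2: everywhere.} For $l<j\le l+g$, the level-$j$ frame containing $\nu$ lies in $I$, and the depth exceeds $j$ throughout it. The expected sums over its two halves differ by $\pm y_j\Delta$. Since (ii) fails, some such $j$ has $\|y_j\tilde\Delta/u_j\|_q\ge9$. As $y_j\le T$, this gives $\|y_j\Delta/u_j\|_q\ge8$. By \eqref{eq:read}, that fingerprint raises an alarm.

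\subsection{A short list of seeds}

Suppose first that the entries of the seed are independent and uniform. Event (i) has probability at most
\[
2d_0/N_{l+3g}=4b^{-4g}\le(b^2p)^{-g}\le\dD/8.
\]
Event (ii) is empty unless $l+3g\le n$. Each level is probed a fraction $b^{-2g}$ of the time, so $\Pr(h_\nu\ge l+3g)\le nb^{-2g}$.

Now fix $l<j\le l+g$ and put $\omega=\tilde\Delta/u_j\le1$. The variable $y_j$ takes each value in $\{0,\dots,N_j\}$ with probability at most $1/N_j$. Moreover, $N_j\omega=8b^j\tilde\Delta\ge8b\ge q$. At most $3N_j\omega/q$ of the intervals $(iq-9,iq+9)$, $i\in\mathbb Z$, meet $[0,N_j\omega]$. Each contains at most $19/\omega$ multiples of $\omega$. Hence
\[
\Pr(\|y_j\omega\|_q<9)\le57/q\le1/p.
\]
The depth depends only on $\phi$, and $y_j$ depends only on $\phi_j$. By independence, event (ii) has probability at most $n(b^2p)^{-g}\le\dD/8$. A uniform seed is thus bad with probability at most $\dD/4$.

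Following \cite{newman}, draw a list of $R=\lceil36\log(2T)/\dD\rceil$ independent uniform seeds. For a fixed triple $(\nu,l,\tilde\Delta)$, the Chernoff bound shows that more than $R\dD/2$ of them are bad with probability at most $e^{-R\dD/12}\le(2T)^{-3}$. There are at most $T^3$ triples. Some list therefore has a bad fraction of at most $\dD/2$ for every triple, and we build that list into the maps $\Phi_t$. The late detection probability is then at most $\dD/2+\Pr(\mathcal E^c)\le\dD$.

\subsection{Number of states}

The clock and the seed determine the whole schedule. After a step of depth $h$, the test stores:
\begin{itemize}
\item the index of the seed, which has $R$ values;
\item the counter, which has $Q_h=8BqA^2b^h$ values;
\item a reference or a blank for each level in $(h-3g,n]$, giving at most $(B+1)^{n-h+3g}$ values;
\item an unfinished probe reading or a blank for each level in $(h-3g,h]$, giving at most $(B+1)^{3g}$ values;
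\item one residue modulo $q$ or a blank for each fingerprint level, giving at most $(q+1)^n$ values.
\end{itemize}
One residue per fingerprint suffices, because the difference of its two readings equals
\[
\lfloor C_k/u_j\rfloor-2\lfloor C_{k+N_j}/u_j\rfloor+\lfloor C_{k+2N_j}/u_j\rfloor,
\]
which can be accumulated term by term. Since $b^h\le(B+1)^h$, the erased references pay for the growth of the counter. The total number of states is at most
\[
8RBqA^2\,(B+1)^{6g}\,\big((B+1)(q+1)\big)^n
\overset{(a)}{\le}8RBqA^2\,b^{12g}\,b^{\kappa n}
\overset{(b)}{=}O\big(\eps^{-\kappa}(L/\dD)^8\big).
\]
Step $(a)$ uses $B+1\le b^2$ and the choice of $p$. Step $(b)$ uses \eqref{eq:g}, $b^n\le b/\eps$, $A^2=O(L)$ and $R=O(L/\dD)$. \qed

\end{document}
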